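# Selecting Direct Causes Without Identifying Their Effects: A Complete Criterion for Discrete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The reweighted Bayesian information criterion (rBIC) of Chen and Shpitser selects the direct causes of an outcome when the interventional distribution is identified. We determine how far this requirement can be relaxed. We consider finite-valued observed variables, unrestricted hidden variables, and a graph that is known except for candidate edges into a childless outcome. The presence of a candidate edge can be decided consistently, for almost all parameter values, if and only if a polynomial-time graphical condition holds. When it holds, two evaluations of the rBIC suffice, even if the causal effect is not identified. When it fails, there are absolutely continuous priors under which no procedure beats a coin toss at any sample size. We also show that, without identification, the support of the marginal structural model cannot be selected in every model. If candidate edges may point to mediators, deciding whether an edge can be selected becomes coNP-hard.

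## 1 Introduction

Chen and Shpitser (2026) introduced the rBIC to decide which of several treatments $\mathbf A$ are direct causes of an outcome $Y$. They reweight the data so that the treatments behave as if randomized, and then compare marginal structural models (MSMs) by a penalized likelihood. Their weights are constructed for graphs in which $p(Y(\mathbf a))$ is identified. One hidden common cause of the outcome and a single candidate parent is enough to violate this requirement.

Selection asks for less than estimation. For example, an instrument can reveal that a treatment has an effect without determining its size (Didelez and Sheehan, 2007). This suggests that the rBIC has a wider range than the identified graphs. We find that range for discrete models, and we prove that no other method has a wider one.

After two examples and the problem setup, we characterize when missing edges can be detected. We then construct rBIC comparisons that detect them, and finish with three further lower bounds. All proofs are in Appendix B.

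Our contributions, all for finite-valued observed variables and unrestricted hidden variables, are the following.

- We prove that a hidden-variable DAG and a subgraph can be distinguished at almost all parameters exactly when their densely connected pairs differ (Theorem 1).
- For candidate edges into a childless outcome, we give necessary and sufficient conditions for selection at almost all parameters. The rBIC attains them (Theorem 2).
- We bound the number of auxiliary variables needed (Corollary 1). We also show that exceptional models are unavoidable without identification (Theorem 3), and that allowing candidate edges into mediators makes selectability coNP-hard to decide (Theorem 4).

**Related work.** The closest earlier work is by Shpitser and Pearl (2008) and Shpitser, Richardson, and Robins (2009). They test for extraneous edges using independences that appear after an identified intervention or truncation. Our tests are of this kind. They rest on the factorization of Tian and Pearl (2002), which also underlies the nested Markov model (Richardson et al., 2023).

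Shpitser, Evans, and Richardson (2018) introduced dense connectivity. Evans (2021) used parity models to show that densely connected variables can be dependent while all others are independent. We adapt that construction, and we use the dimension theorem of Evans (2018). Bernstein et al. (2020) give an analogue of our Lemma 3 for ordinary conditional independence in ancestral graphs. Pfister and Peters (2022) study sparse causal effects with instruments in linear models.

To our knowledge, the converse proved here is new. If pairwise constraints cannot distinguish a graph from its subgraph, then neither can constraints on larger sets, inequality constraints, or any other feature of the data.

## 2 Motivating Examples

We write $X\leftrightarrow V$ when $X$ and $V$ share a hidden parent. In both examples, the candidate edges run from each treatment to $Y$.

**Example 1 (Co-Prescribed Drugs).** Patients may receive drugs $A_1,\dots,A_k$. Consecutive drugs share unrecorded indications, and the last drug shares an unrecorded cause with the outcome. A binary formulary rule $Z$ affects only the first drug. The known edges are
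$$Z\to A_1\leftrightarrow A_2\leftrightarrow\cdots\leftrightarrow A_k\leftrightarrow Y .$$
An analyst with this one instrument wants to learn which of the $k$ drugs affect $Y$.

**Example 2 (An Instrument with a Second Pathway).** A randomized reminder $Z$ encourages exercise $A$. It also prompts a screening visit $C_1$, which influences a prescription $C_2$. Exercise and screening are each confounded with the outcome. The known edges are
$$Z\to A\leftrightarrow Y,\qquad Z\to C_1\to C_2\to Y,\qquad C_1\leftrightarrow Y .$$
The graph implies the same conditional independences with and without $A\to Y$ (Appendix A.1).

When the candidate edges are present, $p(Y(\mathbf a))$ is not identified in either example. We will select the direct causes in both.

## 3 Problem Setup

**Background on hidden-variable DAGs.** The observed variables $\mathbf O$ have a fixed topological order $\prec$. Each $V\in\mathbf O$ takes $m_V$ values, where $2\le m_V<\infty$. Hidden variables have no parents and are mutually independent. We call $X$ and $V$ *siblings* if $X\leftrightarrow V$. A nonempty set $\mathbf C\subseteq\mathbf O$ is *connected* if the edges $\leftrightarrow$ among its members connect it. We write $\mathrm{pa}(\mathbf C)$ for the observed variables with a child in $\mathbf C$, and $\triangle$ for symmetric difference.

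Each hidden variable has a fixed finite number of states, at least $\prod_V m_V$. This does not restrict the observed law: apply Carathéodory's theorem to one hidden variable at a time (Rosset et al., 2018).

Let $\Omega(\mathcal G)$ be the open convex set of strictly positive conditional probability tables for a graph $\mathcal G$. Let $p_\omega$ be the observed law at $\omega$. Every observed law of a structural causal model (SCM) on $\mathcal G$ equals $p_\omega$ for some $\omega$ in the closure of $\Omega(\mathcal G)$. The data are $n$ IID draws from $p_\omega$. "Almost every" refers to Lebesgue measure on $\Omega(\mathcal G)$.

**Background on the rBIC.** Given weights $W_1,\dots,W_n$ that sum to $n$, the rBIC of a model $M$ of dimension $d$ for $Y$ given $\mathbf B$ is
$$\gamma_W(M)=\max_{\theta\in M}\sum_{i=1}^n W_i\log p_\theta(Y_i\mid \mathbf B_i)-\frac d2\,n^{\alpha},\qquad 0<\alpha<1 .$$

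**Goal of inference.** The outcome $Y$ is last in the order, and $\mathbf A=\{A_1,\dots,A_k\}$ are the treatments. All edges are known except the candidates $A_j\to Y$. For $\mathbf S\subseteq\mathbf A$, let $\mathcal G_{\mathbf S}$ be the graph containing exactly the candidate edges out of $\mathbf S$.

**Definition 1 (Selectability).** Two finite families of graphs are *distinguishable* if some sequence of tests between them has error probability tending to zero at almost every parameter of every graph in either family.

- A treatment $A_j$ is *selectable* if $\{\mathcal G_{\mathbf S}:A_j\in\mathbf S\}$ and $\{\mathcal G_{\mathbf S}:A_j\notin\mathbf S\}$ are distinguishable.
- A set $\mathbf S$ is *recoverable* if $\{\mathcal G_{\mathbf S}\}$ and $\{\mathcal G_{\mathbf S'}:\mathbf S'\ne\mathbf S\}$ are distinguishable.

The target of Chen and Shpitser is the set $\mathbf A^*$ of treatments on which $\mathbb E[Y(\mathbf a)]$ depends. Suppose no treatment is an ancestor of $Y$ in $\mathcal G_\emptyset$, as in both examples. Then $\mathbf A^*\subseteq\mathbf S$ throughout $\Omega(\mathcal G_{\mathbf S})$. Equality holds almost everywhere, because each member of $\mathbf S$ has a contrast that is a nonzero polynomial in $\omega$. In this case the two targets give the same notion of selectability.

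## 4 Links and Testable Edges

We first recall how a graph determines the dimension of its model.

**Definition 2 (Supports and Links).** A connected set $\mathbf C$ *supports* $\mathbf X\subseteq\mathbf O$ if every vertex of $\mathbf C\triangle\mathbf X$ has a child in $\mathbf C$. Two vertices $X$ and $V$ are *linked* if some set supports $\{X,V\}$.

Linked pairs are the densely connected pairs of Shpitser et al. (2018). Adjacent vertices are linked, and adding edges never destroys a support. The last vertex of $\mathbf C\cup\mathbf X$ has no child in $\mathbf C$, so it lies in both sets.

Support can be checked by *pruning*. Start from $\mathbf C=\mathbf O$ and apply the following steps until neither applies.

- **(P1)** Delete a vertex of $\mathbf C\setminus\mathbf X$ that has no child in $\mathbf C$.
- **(P2)** If $\mathbf C$ is not connected, keep only the component containing the last vertex of $\mathbf X$.

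Call the result $\mathbf C^*$. By Lemma 1 in the appendix, $\mathbf X$ is supported exactly when $\mathbf X\subseteq\mathbf C^*\cup\mathrm{pa}(\mathbf C^*)$. All links can therefore be listed in polynomial time.

**Proposition 1 (Model Dimension; Evans, 2018; Evans and Richardson, 2019).** *The set of observed laws of SCMs on $\mathcal G$ has dimension*
$$\sum_{\mathbf X\text{ supported in }\mathcal G}\ \prod_{V\in\mathbf X}(m_V-1).$$

Appendix A.2 matches this statement to the terminology of its sources. The sum can have exponentially many terms. Our first theorem shows that the pairs alone decide whether deleting edges changes it.

**Theorem 1 (Testability of Missing Edges).** *Let $\mathcal G$ be obtained from a hidden-variable DAG $\mathcal G'$ by deleting any edges, out of observed or hidden variables.*

1. *If the two graphs have different links, they are distinguishable.*
2. *If they have the same links, there are absolutely continuous priors on $\Omega(\mathcal G)$ and $\Omega(\mathcal G')$ under which $p_\omega$ has the same distribution. For every $n$ and every test, the two prior-averaged error probabilities then sum to one. In particular, the graphs are not distinguishable.*

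**Remark.** The graphs must be nested. The graphs $Z\to A\to Y$ and $Z\to A\leftrightarrow Y$ have the same links but different independences. Also, part 2 allows some laws of $\mathcal G'$ to violate an inequality implied by $\mathcal G$. It says that the laws at a set of parameters of positive measure violate none.

## 5 Reweighted BIC Without Identification

We now turn a missing link into a score comparison. Suppose $Z$ is not linked to $Y$ in $\mathcal G$. Fix a positive distribution $p^*(o_V)$ for each variable. Given a positive law $p$, set $q=p$ and prune with $\mathbf X=\{Z,Y\}$, updating $q$ at each step:
$$
\begin{aligned}
&\text{if (P1) deletes }V: && q(\mathbf o)\leftarrow q(\mathbf o)\,\frac{p^*(o_V)}{q(o_V\mid \mathbf o_{\mathbf O\setminus\{V\}})},\\
&\text{if (P2) deletes }\mathbf E: && q(\mathbf o)\leftarrow q(\mathbf o)\prod_{V\in\mathbf E}\frac{p^*(o_V)}{q(o_V\mid \mathbf o_{\prec V})}.
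\end{aligned}
$$
Write $q[p]$ for the final law, and let $\mathbf B=(\mathbf C^*\cup\mathrm{pa}(\mathbf C^*))\setminus\{Y\}$. Since $Z$ is not linked to $Y$, we have $Z\notin\mathbf B$.

**Definition 3 (Link Score).** Let $\hat p$ be the empirical law and let $W_i=q[\hat p](\mathbf O_i)/\hat p(\mathbf O_i)$. Let $M_1$ and $M_0$ be the saturated models for $Y$ given $\mathbf B\cup\{Z\}$ and given $\mathbf B$. The *link score* is
$$\Gamma_n(\mathcal G,Z)=\gamma_W(M_1)-\gamma_W(M_0).$$
We set it to zero if $\hat p$ has an empty cell.

These weights need not remove the confounding between treatments and outcome. They are built from the smaller graph, and their purpose is to expose a constraint that holds there.

**Proposition 2 (Consistency of the Link Score).** *Let $\mathcal G$ and $\mathcal G'$ be graphs on the same ordered variables, with $Y$ last. Suppose $Z$ is not linked to $Y$ in $\mathcal G$, and let $0<\alpha<1$.*

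1. *At every parameter of $\mathcal G$, $P(\Gamma_n(\mathcal G,Z)<0)\to1$.*
2. *Suppose some $\mathbf X$ with $\{Z,Y\}\subseteq\mathbf X\subseteq\{Z,Y\}\cup\mathrm{pa}_{\mathcal G}(Y)$ is supported in $\mathcal G'$. Then $P(\Gamma_n(\mathcal G,Z)>0)\to1$ at almost every parameter of $\mathcal G'$.*

Let $\mathrm{lk}(\mathbf S)$ be the set of vertices linked to $Y$ in $\mathcal G_{\mathbf S}$. A *witness* for $A_j$ is a member of $\mathrm{lk}(\mathbf A)\setminus\mathrm{lk}(\mathbf A\setminus\{A_j\})$. A treatment may be its own witness.

**Theorem 2 (Complete Criterion for Selection).** *In the setting of Section 3:*

1. *$A_j$ is selectable if and only if it has a witness.*
2. *$\mathbf S$ is recoverable if and only if $\mathrm{lk}(\mathbf S\triangle\{A_j\})\neq\mathrm{lk}(\mathbf S)$ for every $j$.*

*Whenever these conditions hold, link scores provide the required tests.*

Selectability is a statement about $2^k$ graphs, but part 1 decides it by inspecting two of them.

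**Example 1 (continued).** In the full graph, $\mathbf A\cup\{Y\}$ supports $\{Z,Y\}$. Without $A_j\to Y$, pruning deletes $A_j$ and leaves $\{A_{j+1},\dots,A_k,Y\}$, in which $Z$ has no child. So the one binary variable $Z$ is a witness for all $k$ drugs.

**Example 2 (continued).** With the edge $A\to Y$, the set $\{A,Y\}$ supports $\{Z,Y\}$. Without it, pruning deletes $A$, then $\{Z,C_2\}$, then $C_1$. Hence $Z$ is a witness. The link score tests whether
$$\sum_{c_1}p(c_1\mid z)\,p(y\mid z,c_1,c_2)$$
depends on $z$. This is a Verma constraint. Chen and Shpitser ask whether the rBIC can learn such constraints, and Proposition 2 shows that it can for those given by a missing link.

### 5.1 Algorithm for Selecting Direct Causes

**Algorithm 1.** For each $j=1,\dots,k$:

1. Compute $\mathrm{lk}(\mathbf A)\setminus\mathrm{lk}(\mathbf A\setminus\{A_j\})$ by pruning.
2. If this set is empty, report that $A_j$ is not selectable.
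3. Otherwise, choose any $Z$ in it and select $A_j$ if $\Gamma_n(\mathcal G_{\mathbf A\setminus\{A_j\}},Z)>0$.

The algorithm evaluates at most $2k$ scores. For a treatment with a witness, the proof of Theorem 2 gives two guarantees, each with probability tending to one. An absent edge is excluded at every parameter, and a present edge is selected at almost every parameter. The scores use saturated tables, so we make no claim that the required sample size is small.

## 6 Further Lower Bounds

Example 1 needs only one auxiliary variable because only one treatment is a sibling of $Y$.

**Corollary 1 (Order Condition).** *Suppose $c$ treatments are siblings of $Y$ and every treatment is selectable. Then there are at least $c$ observed variables outside $\mathbf A\cup\{Y\}$, however many values those variables take. For every $c\le k$, the bound is attained with binary variables.*

The next result shows that exceptional models cannot be avoided once identification is given up. This remains true for large effects and additive MSMs.

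**Theorem 3 (Necessity of Exceptional Models).** *Suppose $p(Y(\mathbf a))$ is not identified from positive observed laws in $\mathcal G_{\mathbf A}$. Fix any $j$ and any $\lambda\in(0,1)$. There are two SCMs on $\mathcal G_{\mathbf A}$ with the same strictly positive observed law such that*
$$\mathbb E[Y(\mathbf a)]=0\quad\text{in the first},\qquad \mathbb E[Y(\mathbf a)]=\lambda a_j\quad\text{in the second}.$$
*The treatments and outcome take values $\pm1$, and every other observed variable takes at most four values.*

Thus identification is necessary if one wants to decide whether $A_j\in\mathbf A^*$ in every SCM with a positive observed law.

Finally, candidate edges may point to mediators, as in the front-door example of Chen and Shpitser. Call a candidate edge *selectable* if the candidate graphs with it and without it are distinguishable. Theorem 1 still settles each nested comparison. However, Theorem 2 has no polynomial-time analogue unless $\mathrm P=\mathrm{NP}$.

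**Theorem 4 (Hardness with Mediators).** *If candidate edges may point to mediators, deciding whether a given candidate edge is selectable is coNP-hard. This holds for binary observed variables, with one candidate edge out of each treatment and all treatments preceding all mediators.*

## 7 Conclusion

For discrete models with candidate edges into a childless outcome, selection at almost all parameters requires a witness for each treatment. Identification of the effect is not required. Where witnesses exist, the rBIC succeeds with weights chosen separately for each treatment. Where they do not, no procedure succeeds.

Our guarantees are pointwise in the parameter, and our lower bounds use unrestricted hidden variables. Three questions remain. How much more can be selected when hidden variables have few states? Which witness gives the most powerful test? What is the criterion when the siblings of the outcome are also unknown?

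## References

Bernstein, D. I., Saeed, B., Squires, C., and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*.

Chen, J. M. and Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.

Didelez, V. and Sheehan, N. (2007). Mendelian randomization as an instrumental variable approach to causal inference. *Statistical Methods in Medical Research*, 16(4).

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A).

Evans, R. J. (2021). Dependency in DAG models with hidden variables. *UAI*.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25(2).

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. *UAI*.

Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1).

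Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18.

Shpitser, I., Evans, R. J., and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I. and Pearl, J. (2008). Dormant independence. *AAAI*.

Shpitser, I., Richardson, T. S., and Robins, J. M. (2009). Testing edges by truncations. *IJCAI*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

# Appendix

Appendix A supplies two details used in the main text. Appendix B proves three lemmas and then the stated results.

## A Additional Details

### A.1 Conditional Independences in Example 2

In either graph, $Y$ is adjacent to $A$, $C_1$, and $C_2$. It cannot be separated from $Z$, because blocking $Z\to C_1\to C_2\to Y$ opens $Z\to C_1\leftrightarrow Y$.

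If we condition on $Y$, the paths $A\leftrightarrow Y\leftrightarrow C_1$, $A\leftrightarrow Y\leftarrow C_2$, and $Z\to C_1\leftrightarrow Y\leftarrow C_2$ are open. These join all the remaining nonadjacent pairs. So no separation statement involves $Y$, and those that do not involve $Y$ are unaffected by an edge into it.

### A.2 The Form of Proposition 1

Evans (2018) proves that the set of observed laws has the same dimension as the nested Markov model. In the parameterization of Evans and Richardson (2019), that dimension is the sum in Proposition 1 taken over the *parameterizable* sets.

A set is *intrinsic* if it is connected and can be reached from $\mathbf O$ by repeatedly deleting a childless vertex or passing to a component. A set $\mathbf X$ is parameterizable if, for some intrinsic $\mathbf C$, it contains $\mathbf C\setminus\mathrm{pa}(\mathbf C)$ and lies in $\mathbf C\cup\mathrm{pa}(\mathbf C)$. This says that $\mathbf C$ supports $\mathbf X$. Conversely, by Lemma 1, every supported set is supported by $\mathbf C^*$, which is intrinsic. The parameterizable and supported sets therefore coincide.

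## B Proofs of Theorems and Propositions

### B.1 Three Lemmas

**Lemma 1 (Pruning).** *The set $\mathbf C^*$ contains every set that supports $\mathbf X$. Moreover, $\mathbf X$ is supported if and only if $\mathbf X\subseteq\mathbf C^*\cup\mathrm{pa}(\mathbf C^*)$, and in that case $\mathbf C^*$ supports it.*

*Proof.* Suppose $\mathbf C_0$ supports $\mathbf X$ and lies in the current set. Step (P1) deletes no vertex of $\mathbf C_0$, because each vertex of $\mathbf C_0\setminus\mathbf X$ has a child in $\mathbf C_0$. Step (P2) deletes none, because $\mathbf C_0$ is connected and contains the last vertex of $\mathbf X$. Hence $\mathbf C_0\subseteq\mathbf C^*$ and $\mathbf X\subseteq\mathbf C^*\cup\mathrm{pa}(\mathbf C^*)$.

Conversely, $\mathbf C^*$ is connected and each vertex of $\mathbf C^*\setminus\mathbf X$ has a child in it. The inclusion gives the same for $\mathbf X\setminus\mathbf C^*$. ∎

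The next construction follows the parity models of Shpitser and Pearl (2006) and Evans (2021).

**Lemma 2 (Parity Models).** *If $\mathbf C$ supports $\mathbf X$ and $0<\rho<1$, some SCM on the graph with values $s_V\in\{-1,1\}$ has observed law*
$$2^{-|\mathbf O|}\Big(1+\rho\prod_{V\in\mathbf X}s_V\Big).$$

*Proof.* Take a spanning tree of $\mathbf C$ made of edges $\leftrightarrow$. Give each tree edge an independent fair sign, stored in a hidden parent of its endpoints. For $V\in\mathbf C$, let $\epsilon_V$ be the product of the signs on the tree edges at $V$.

The edge signs can be recovered from the $\epsilon_V$ by removing leaves one at a time. So $(\epsilon_V)_{V\in\mathbf C}$ is uniform on the $2^{|\mathbf C|-1}$ sign vectors with product one. Multiply one of these $\epsilon_V$ by an independent sign of mean $\rho$, and give each $V\notin\mathbf C$ an independent fair sign $\epsilon_V$. The law of $\epsilon$ is now $2^{-|\mathbf O|}(1+\rho\prod_{\mathbf C}\epsilon_V)$.

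Choose a child $c(X)\in\mathbf C$ for each $X\in\mathbf C\triangle\mathbf X$, and set
$$s_V=\epsilon_V\prod_{X:\,c(X)=V}s_X .$$
These equations are triangular, so $\epsilon\mapsto s$ is a bijection. Finally,
$$\prod_{\mathbf C}\epsilon_V=\prod_{\mathbf C}s_V\prod_{\mathbf C\triangle\mathbf X}s_V=\prod_{\mathbf X}s_V .\qquad∎$$

The third lemma is the main combinatorial step. Its proof removes the part of a supporting set that uses a deleted edge, and rebuilds that part from sets that support pairs.

**Lemma 3 (Links Determine Supports in a Subgraph).** *Suppose every edge $\to$ or $\leftrightarrow$ of $\mathcal G$ is in $\mathcal G'$, and the graphs have the same links. Then they have the same supported sets.*

*Proof.* Every intermediate graph has the same links, so we may assume $\mathcal G'$ has one extra edge. Let $V$ be its head if it is directed, and either endpoint otherwise. Let $\mathbf C$ support $\mathbf X$ in $\mathcal G'$. If $V\notin\mathbf C$, then $\mathbf C$ also supports $\mathbf X$ in $\mathcal G$. So assume $V\in\mathbf C$.

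For a vertex $T$, let $\mathbf K(T)$ be the union of all sets supporting $\{T\}$ in $\mathcal G'$. It is the largest such set, and $T$ is its last vertex. Let $T$ be the last vertex of $\mathbf C$ for which $V\in\mathbf K(T)$. Such a vertex exists because $V\in\mathbf K(V)$. Put
$$\mathbf K=\mathbf K(T),\qquad \mathbf R=\mathbf C\setminus\mathbf K .$$
Since $V\notin\mathbf R$, all directed edges into $\mathbf R$ and all bidirected edges within $\mathbf R$ belong to $\mathcal G$.

Let $\mathbf N$ consist of those $X\in(\mathbf X\cup\mathbf R)\setminus\{T\}$ that satisfy at least one of the following in $\mathcal G'$:

- $X$ lies in $\mathbf K$ or has a child in $\mathbf K$;
- $X$ lies in $\mathbf R$ and has a sibling in $\mathbf K$.

In $\mathcal G'$, the pair $\{X,T\}$ is supported by $\mathbf K$ in the first case and by $\mathbf K\cup\{X\}$ in the second. By hypothesis, some set $\mathbf C_X$ supports $\{X,T\}$ in $\mathcal G$. These sets have three properties.

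**(a)** *$T\in\mathbf C_X$.* Suppose not. Then $X\succ T$, $X\in\mathbf C_X$, and $T$ has a child in $\mathbf C_X$. Since $X\succ T$, the second case applies, so $X$ lies in $\mathbf C$ and has a sibling in $\mathbf K$. Thus $\mathbf K\cup\mathbf C_X$ supports $\{X\}$ in $\mathcal G'$. This gives $V\in\mathbf K(X)$, contrary to the choice of $T$.

**(b)** *If $X\in\mathbf R$ has a $\mathcal G'$-sibling in $\mathbf K$, then $X\in\mathbf C_X$.* Otherwise $X$ has a child in $\mathbf C_X$. Then $\mathbf K\cup\mathbf C_X\cup\{X\}$ supports $\{T\}$ in $\mathcal G'$, contrary to the maximality of $\mathbf K$.

**(c)** *If $X\in\mathbf R$ has a $\mathcal G'$-child in $\mathbf K$, then $X\notin\mathbf C_X$.* Otherwise $\mathbf K\cup\mathbf C_X$ supports $\{T\}$ in $\mathcal G'$, again contrary to maximality.

We claim that
$$\widetilde{\mathbf C}=\mathbf R\cup\{T\}\cup\bigcup_{X\in\mathbf N}\mathbf C_X$$
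supports $\mathbf X$ in $\mathcal G$. Because $\mathbf C$ is connected in $\mathcal G'$ and meets $\mathbf K$, each component of $\mathbf R$ contains a vertex with a $\mathcal G'$-sibling in $\mathbf K$. By (a) and (b), $\widetilde{\mathbf C}$ is therefore connected in $\mathcal G$.

It remains to find a $\mathcal G$-child in $\widetilde{\mathbf C}$ for each $X\in\widetilde{\mathbf C}\triangle\mathbf X$. There are three cases.

1. Suppose $X\in\mathbf X\setminus\widetilde{\mathbf C}$. Then $X$ lies in $\mathbf K$ or has a $\mathcal G'$-child in $\mathbf C$. A child in $\mathbf R$ suffices. If there is none, then $X\in\mathbf N$. As $X\notin\mathbf C_X$, it has a $\mathcal G$-child in $\mathbf C_X$.
2. Suppose $X\in(\mathbf R\cup\{T\})\setminus\mathbf X$. Then $X$ has a $\mathcal G'$-child in $\mathbf C$. A child in $\mathbf R$ suffices. If the child is in $\mathbf K$, then $X\neq T$, and (c) shows that $X$ has a $\mathcal G$-child in $\mathbf C_X$.
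3. Otherwise $X\in\mathbf C_{X'}$ for some $X'\in\mathbf N$, and $X\notin\mathbf X\cup\mathbf R\cup\{T\}$. Then $X\notin\{X',T\}$, so $X$ has a $\mathcal G$-child in $\mathbf C_{X'}$. ∎

### B.2 Proof of Proposition 2

Each update replaces some factors in a chain-rule factorization by positive distributions. So $q[p]$ is a positive law and is a real-analytic function of the positive law $p$.

Let $I(p)\ge0$ be the conditional mutual information of $Y$ and $Z$ given $\mathbf B$ under $q[p]$. With probability tending to one, $\hat p$ is positive. The weights then sum to $n$, and the weighted empirical law is $q[\hat p]$. Hence
$$\Gamma_n(\mathcal G,Z)=nI(\hat p)-\tfrac12(d_1-d_0)n^\alpha,$$
where $d_1>d_0$ are the model dimensions.

If $I(p)>0$, the first term grows linearly and dominates. If $I(p)=0$, then $p$ minimizes the smooth function $I$, so $I(\hat p)=O_p(\|\hat p-p\|^2)=O_p(1/n)$ and the penalty dominates. It therefore suffices to determine when $I(p)=0$.

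**Part 1.** We use the factorization of Tian and Pearl (2002). Fix a parameter of $\mathcal G$, and define
$$Q_{\mathbf C}=\sum_{\mathbf u}p(\mathbf u)\prod_{V\in\mathbf C}p(o_V\mid\mathbf o_{\mathrm{pa}(V)},\mathbf u),\qquad q_{\mathbf C}=Q_{\mathbf C}\prod_{V\notin\mathbf C}p^*(o_V),$$
where $\mathbf u$ ranges over the hidden states. We show that $q=q_{\mathbf C}$ throughout pruning. Initially, $q_{\mathbf O}=p$.

For (P1), the vertex $V$ has no child in $\mathbf C$, so $\sum_{o_V}Q_{\mathbf C}=Q_{\mathbf C\setminus\{V\}}$. The update therefore gives $q_{\mathbf C\setminus\{V\}}$.

For (P2), let $\mathbf D$ be the retained component and $\mathbf E=\mathbf C\setminus\mathbf D$. They share no hidden parent. Summing out variables in reverse order gives
$$q_{\mathbf C}(\mathbf o_{\preceq V})=Q_{\mathbf D_{\preceq V}}\,Q_{\mathbf E_{\preceq V}}\prod_{X\notin\mathbf C,\ X\preceq V}p^*(o_X).$$
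For $V\in\mathbf E$, it follows that $q_{\mathbf C}(o_V\mid\mathbf o_{\prec V})=Q_{\mathbf E_{\preceq V}}/Q_{\mathbf E_{\prec V}}$. These ratios multiply to $Q_{\mathbf E}$, so the update gives $q_{\mathbf D}$.

Thus $q[p]=q_{\mathbf C^*}$. By Lemma 1, $Z\notin\mathbf C^*\cup\mathrm{pa}(\mathbf C^*)$. So $Z$ is independent of all other variables under $q[p]$, and $I(p)=0$.

**Part 2.** Apply Lemma 2 to $\mathbf X$ in $\mathcal G'$. Split each state space into two nonempty classes labeled $\pm1$. Let each variable take a uniformly random value in the class given by its sign. Children can read the signs from these values, so this is an SCM on $\mathcal G'$.

Its observed law $p_0$ is positive, and the variables other than $Y$ are mutually independent. The conditional law of $Y$ given the rest depends only on $\mathbf X\setminus\{Y\}$, and it changes with the sign of $Z$.

Both updates preserve this independence and this conditional law. Step (P2) only replaces the marginal laws of some variables other than $Y$. A vertex deleted by (P1) is not $Z$, $Y$, or a $\mathcal G$-parent of $Y$. It therefore lies outside $\mathbf X$ and is independent of everything else, so again only its marginal law is replaced. Since $\mathbf X\setminus\{Z,Y\}\subseteq\mathbf B$, we conclude that $I(p_0)>0$.

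By continuity, $I(p_\omega)>0$ for some $\omega\in\Omega(\mathcal G')$. A real-analytic function on a connected open set that is not identically zero vanishes only on a null set. ∎

### B.3 Proof of Theorem 1

**Part 1.** Let $Z\prec V$ be linked in $\mathcal G'$ but not in $\mathcal G$. Discard all variables after $V$, which changes neither fact. Apply Proposition 2 with $V$ in place of $Y$ and $\mathbf X=\{Z,V\}$.

**Part 2.** By Lemma 3 and Proposition 1, the two models have the same dimension $d$. The map $\Phi(\omega)=p_\omega$ is polynomial, and the dimension of its image is the maximal rank of its derivative. So this maximal rank is $d$ on both parameter spaces.

Regard $\Omega(\mathcal G)$ as the subset of $\Omega(\mathcal G')$ in which the tables ignore the deleted parents. Choose $\omega_0\in\Omega(\mathcal G)$ at which the restriction of $\Phi$ has rank $d$. Then $\Phi$ has rank exactly $d$ near $\omega_0$ in $\Omega(\mathcal G')$. By the constant rank theorem, it maps a neighborhood of $\omega_0$ submersively onto a $d$-dimensional manifold $\mathcal N$. Its restriction to $\Omega(\mathcal G)$ is also a submersion into $\mathcal N$ near $\omega_0$.

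Consequently, there is an open set $\mathcal B\subseteq\mathcal N$ over which the two maps are, in smooth local coordinates, projections $\mathcal B\times\mathcal F_0\to\mathcal B$ and $\mathcal B\times\mathcal F_1\to\mathcal B$. Put one probability density on $\mathcal B$, and any probability densities on $\mathcal F_0$ and $\mathcal F_1$. The two product measures are absolutely continuous priors, and $p_\omega$ has the same distribution under both.

The prior-averaged law of the sample is then the same under both graphs, so the two errors of any test sum to one. If the graphs were distinguishable, both errors would tend to zero by dominated convergence. ∎

### B.4 Proof of Theorem 2

We use two observations.

First, a set supporting a pair that excludes $Y$ cannot contain $Y$, because $Y$ is last. So two candidate graphs have the same links exactly when their sets $\mathrm{lk}(\cdot)$ agree.

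Second, suppose $Z\in\mathrm{lk}(\mathbf S\cup\mathbf S')\setminus\mathrm{lk}(\mathbf S)$. We claim that $\Gamma_n(\mathcal G_{\mathbf S},Z)$ distinguishes $\mathcal G_{\mathbf S}$ from $\mathcal G_{\mathbf S'}$. Let $\mathbf C$ support $\{Z,Y\}$ in $\mathcal G_{\mathbf S\cup\mathbf S'}$, and put $\mathbf X=\{Z,Y\}\cup(\mathbf C\cap\mathbf S)$. Parents of $Y$ are linked to it, so $Z\notin\mathbf S$. Hence
$$\mathbf C\triangle\mathbf X\subseteq(\mathbf C\triangle\{Z,Y\})\setminus\mathbf S .$$
Each vertex of this set has a child in $\mathbf C$ along an edge of $\mathcal G_{\mathbf S'}$. Thus $\mathbf C$ supports $\mathbf X$ in $\mathcal G_{\mathbf S'}$, and Proposition 2 proves the claim.

**Part 1.** Let $Z$ be a witness for $A_j$, and take $\mathbf S=\mathbf A\setminus\{A_j\}$. Every candidate graph without $A_j\to Y$ is a subgraph of $\mathcal G_{\mathbf S}$. At all of its parameters, the score is negative with probability tending to one. Every $\mathbf S'$ containing $A_j$ has $\mathbf S\cup\mathbf S'=\mathbf A$, so the second observation applies to the same score. Hence $A_j$ is selectable.

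If there is no witness, then $\mathcal G_{\mathbf A\setminus\{A_j\}}$ and $\mathcal G_{\mathbf A}$ are not distinguishable, by the first observation and Theorem 1.

**Part 2.** Necessity again follows from Theorem 1. For sufficiency, let $\mathbf S'\ne\mathbf S$. If $\mathbf S'\not\subseteq\mathbf S$, the hypothesis and monotonicity give $\mathrm{lk}(\mathbf S\cup\mathbf S')\supsetneq\mathrm{lk}(\mathbf S)$. If $\mathbf S'\subsetneq\mathbf S$, they give $\mathrm{lk}(\mathbf S\cup\mathbf S')\supsetneq\mathrm{lk}(\mathbf S')$. In either case, a link score distinguishes the two graphs. Declare $\mathbf S$ true when it wins all of these finitely many comparisons. ∎

### B.5 Proof of Corollary 1

Add the $k$ candidate edges one at a time. Consecutive graphs are distinguishable, so by Theorem 1 each addition links a new vertex to $Y$. The $c$ treatments that are siblings of $Y$ were linked from the start. At most $k-c$ of the newly linked vertices are therefore treatments, and at least $c$ are not.

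For equality, let the known edges be $Z_j\to A_j\leftrightarrow Y$ for $j\le c$. Then $Z_j$ is a witness for $A_j$ when $j\le c$, and each remaining treatment is its own witness. ∎

### B.6 Proof of Theorem 3

We modify the hedge argument of Shpitser and Pearl (2006). Let $\mathbf Y^*$ contain $Y$ and every observed vertex with a directed path to $Y$ that contains no treatment. In the notation of Appendix B.2, $p(Y(\mathbf a))$ is the sum over $\mathbf Y^*\setminus\{Y\}$ of $\prod_{\mathbf D}Q_{\mathbf D}$, where $\mathbf D$ ranges over the components of $\mathbf Y^*$.

Each such $\mathbf D$ supports itself. By Lemma 1, pruning with $\mathbf X=\mathbf D$ ends at a set $\mathbf F\supseteq\mathbf D$ that supports $\mathbf D$. The calculation in Appendix B.2 applies to any pruning sequence, so $Q_{\mathbf F}$ is a function of the observed law. Since the effect is not identified, $\mathbf F\ne\mathbf D$ for some $\mathbf D$.

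This $\mathbf F$ contains a treatment. Otherwise each of its vertices would have a treatment-free directed path to $\mathbf D$. Then $\mathbf F$ would be a connected subset of $\mathbf Y^*$, which forces $\mathbf F=\mathbf D$.

Apply Lemma 2 to $\mathbf X=\mathbf D$ twice, first with $\mathbf C=\mathbf F$ and then with $\mathbf C=\mathbf D$. The two SCMs have the same positive observed law. Now intervene on $\mathbf A$.

- In the first SCM, the signs $\epsilon_V$ with $V\notin\mathbf A$ are independent and fair, because they omit a member of $\mathbf F$. The non-treatment variables are a triangular bijection of these signs. So $\prod_{\mathbf D}s_V$ has mean $0$.
- In the second SCM, $s_V=\epsilon_V$ for every $V\notin\mathbf A$. So $\prod_{\mathbf D}s_V$ has mean $\rho$.

It remains to carry this product to the outcome. Choose a child $c'(X)\in\mathbf Y^*$ for each $X\in\mathbf Y^*\setminus\{Y\}$. In both SCMs, give each $V\in\mathbf Y^*$ a second sign
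$$t_V=\zeta_V\,s_V^{\mathbb I(V\in\mathbf D)}\prod_{X:\,c'(X)=V}t_X,$$
where the $\zeta_V$ are new independent signs of mean $\rho$. Let each $V\in\mathbf Y^*\setminus\{Y\}$ record $(s_V,t_V)$. Let the outcome be $A_jt_Y$, which uses the edge $A_j\to Y$.

The observed laws remain equal and positive. Moreover,
$$\mathbb E[Y(\mathbf a)]=a_j\,\rho^{|\mathbf Y^*|}\ \mathbb E\Big[\prod_{V\in\mathbf D}s_V\ \Big|\ \mathrm{do}(\mathbf a)\Big].$$
Choosing $\rho^{|\mathbf Y^*|+1}=\lambda$ completes the proof. ∎

### B.7 Proof of Theorem 4

Take a CNF formula in variables $x_1,\dots,x_m$. We build a graph whose observed variables are, in order:

- a covariate $J$;
- treatments $T_0$ and $T_i,\bar T_i$ for $1\le i\le m$;
- mediators $M_0,\dots,M_m$, followed by $R_0,\dots,R_m$;
- a variable $Z_c$ for each clause $c$;
- the outcome $Y$.

The treatments $T_i$ and $\bar T_i$ represent the literals $x_i$ and $\neg x_i$. Each bidirected edge has its own hidden variable. The known edges are:

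- $T\leftrightarrow Y$ for every treatment $T$, and $J\to\bar T_i$ for every $i$;
- $M_i\to R_i\to Y$, $M_i\leftrightarrow Y$, and $R_i\leftrightarrow T_i$ for $0\le i\le m$;
- $M_i\to Z_c$ for all $i$ and $c$;
- $Z_c\leftrightarrow T_0$, and $Z_c\leftrightarrow T$ whenever $T$ represents a literal of $c$.

The candidate edges are $e=(T_0\to Y)$ and the *literal edges* $T_i\to M_0$ and $\bar T_i\to M_i$ for $i\ge1$. We show that $e$ is selectable exactly when the formula is unsatisfiable.

Fix a set $\mathcal S$ of literal edges. Adding $e$ can only change links to $Y$. Every vertex other than $J$ and the $Z_c$ is adjacent to $Y$, so only these need checking.

**The clause variables.** With $e$, the set $\{Z_c,T_0,Y\}$ supports $\{Z_c,Y\}$. Without $e$, a supporting set must contain the childless vertex $Z_c$, and hence one of its siblings. That sibling must have a child, so it represents a literal of $c$ whose edge is in $\mathcal S$. Conversely, if $T\to M_i$ is such an edge, then $\{Z_c,T,M_i,Y\}$ supports the pair. So without $e$, the vertex $Z_c$ is linked to $Y$ exactly when $\mathcal S$ contains a literal of $c$.

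**The covariate.** Since $J$ has no sibling, a set $\mathbf C$ supporting $\{J,Y\}$ excludes $J$ and contains some $\bar T_i$. Each vertex of $\mathbf C\setminus\{Y\}$ needs both a child and a sibling in $\mathbf C$. This excludes every $Z_c$, and it forces in turn
$$\bar T_i,\ M_i,\ R_i,\ T_i,\ M_0,\ R_0,\ T_0\ \in\ \mathbf C .$$
So $e$ and both literal edges of $x_i$ must be present. If they are, these seven vertices together with $Y$ support $\{J,Y\}$.

Thus adding $e$ creates no link exactly when $\mathcal S$ contains a literal of every clause and no complementary pair. Such an $\mathcal S$ exists exactly when the formula is satisfiable. In that case, Theorem 1 shows that $e$ is not selectable.

Suppose instead that the formula is unsatisfiable. For each $i$, consider the subgraph on $J$, the treatments, and $M_i$. It contains all observed parents of its vertices and has no bidirected edge. With $M_i$ as the outcome, each candidate parent is its own witness. Theorem 2 therefore recovers $\mathcal S$ at almost every parameter. Adding $e$ to $\mathcal S$ creates a link, so Theorem 1 then decides whether $e$ is present. Hence $e$ is selectable.

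The graph has size polynomial in the formula, which proves coNP-hardness. ∎
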